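# Asymptotic normality of semidefinite matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract** The semidefinite relaxation of matrix completion is degenerate at a matrix of low rank, so the classical central limit theorem for optimal solutions does not apply to it. We show that a normal limit nevertheless emerges in high dimension. We consider an $n\times n$ matrix which is incoherent and of low rank, up to a remainder of small nuclear norm. Each entry is observed with a fixed probability $\rho\in(0,1)$, with i.i.d. noise having all moments and a bounded, continuous, positive density. The program fits the noisy entries exactly and has no tuning parameter. We prove that, for every optimal solution, the empirical distribution of the errors at the unobserved entries is asymptotically normal. Its mean is zero and its variance is $\sigma^2v(\rho)$, where $\sigma^2$ is the noise variance and $v$ is explicit, with $v(\rho)\sim\frac27(15\pi\rho/16)^{2/5}$ as $\rho\downarrow0$. We also obtain the asymptotic bias of the optimal value, and confidence intervals whose average coverage is asymptotically exact. Nondegeneracy, strict complementarity and uniqueness are not assumed.

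**Keywords** Semidefinite programming · Matrix completion · Degeneracy · Asymptotic normality · Confidence intervals · Random matrices

**Mathematics Subject Classification** 62F12 · 90C22 · 60B20

## 1 Introduction

Consider an unknown $n\times n$ matrix $M$, observations $Y_{ij}=M_{ij}+\sigma W_{ij}$ for $(i,j)$ in an index set $\Omega$, and the Semidefinite Programming (SDP) problem

$$
\min_{P,Q,X}\ \tfrac12(\operatorname{tr}P+\operatorname{tr}Q)\quad\text{subject to}\quad
\begin{bmatrix}P&X\\X^\top&Q\end{bmatrix}\succeq0,\qquad X_{ij}=Y_{ij},\ (i,j)\in\Omega. \tag{1.1}
$$

Equivalently, we minimize the nuclear norm $\|X\|_*$ over all completions of the data. This is the relaxation of minimum rank completion introduced by Fazel [9]. We ask for the distribution of $\hat X-M$, where $\hat X$ is an optimal solution.

Shapiro [16] showed that solutions of SDP problems with estimated data are asymptotically normal under uniqueness, nondegeneracy and strict complementarity. That paper also exposes two obstacles to using this theory for (1.1). First, a completion of rank $r$ is degenerate whenever $r(2n-r)<|\Omega|$, which is the usual situation. Second, the limiting covariance involves a Jacobian matrix which cannot be reliably estimated in large problems.

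We show that both obstacles can be overcome as $n\to\infty$, under the following assumptions.

- **(A1)** Each index belongs to $\Omega$ independently, with a fixed probability $\rho\in(0,1)$.
- **(A2)** The $W_{ij}$ are i.i.d. and independent of $\Omega$. Their law is fixed and has mean zero, variance one, finite moments of all orders, and a bounded, continuous, everywhere positive density $g$.
- **(A3)** The matrix $M=M_0+M_1$ and the number $\sigma>0$ are deterministic and may depend on $n$, and $\|M_1\|_*=o(\sigma n^{3/2})$. Either $M_0=0$, or $M_0$ has a compact singular value decomposition $U\Sigma V^\top$ in which all rows of $U$ and $V$ have squared norm at most $\nu/n$, where $1\le\nu=o(n^{1/4})$.

Nothing is assumed about the size or the condition number of $M_0/\sigma$. Taking $M_0=0$ covers every matrix of rank $o(n)$ with entries $O(\sigma)$.

Let $\mu(du)=(2\pi)^{-1}\sqrt{4-u^2}\,du$ be the semicircle law on $[-2,2]$, and let $\eta(u):=\operatorname{sign}(u)(|u|-\theta)_+$. As $\theta$ runs from $0$ to $2$, the integral $\int u\eta\,d\mu$ decreases from $1$ to $0$, with a continuous negative derivative in between. Define $\theta=\theta(\rho)$ and $b=b(\rho)$ by

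$$
\rho=\int u\,\eta(u)\,d\mu,\qquad b:=\int\eta(u)^2\,d\mu. \tag{1.2}
$$

Then $\rho^2<b<\rho$. Put

$$
v(\rho):=\frac{b-\rho^2}{(1-\rho)(\rho-b)},\qquad a(\rho):=\frac{\sqrt{(1-\rho)(\rho-b)}}{\theta}. \tag{1.3}
$$

These functions are positive and continuously differentiable. Also $a\le1$, because $1-\rho\le\theta$ and $\rho-b=\theta\int|\eta|\,d\mu\le\theta$.

Our main result, Theorem 2, states that under (A1)–(A3) the empirical distribution of

$$
(\hat X_{ij}-M_{ij})/\sigma,\qquad(i,j)\notin\Omega,
$$

converges in probability to $\mathcal N(0,v(\rho))$, uniformly over optimal solutions. Moreover, $\sigma$ can be estimated consistently from $\hat X$. This gives confidence intervals which require neither a Jacobian nor the rank of $M$.

Without noise, exact recovery by (1.1) goes back to Candès and Recht [4]; see Yan et al. [20] for a recent order-optimal sample size. With noise, the usual approach relaxes the equality constraints. Candès and Plan [3] proved stability of such a relaxation, and Chen et al. [5] obtained near-optimal rates for a penalized version. Yang and Ma [21] removed the need to know $\sigma$ by using a square-root loss. Chen et al. [6] proved asymptotic normality after debiasing. The analyses in [5, 6, 21] use a penalty large enough to keep the estimator close to a matrix of the true rank, and do not cover exact fitting.

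For exact fitting with independent Gaussian measurement matrices, Chinot, Löffler and van de Geer [7, Theorem 3.5] bound the error by a constant multiple of the noise level. Li and Wei [14] derive the exact risk of minimum $\ell_1$-norm interpolation with Gaussian design. We are not aware of a published limit law for (1.1) with sampled entries.

The proof has two parts. In Sects. 2 and 3 we construct approximate primal and dual solutions with asymptotically normal unobserved entries. The iteration used is a form of orthogonal approximate message passing (Ma and Ping [15]), applied to matrix recovery by Xue et al. [19]. The connection with singular value thresholding was put forward by Donoho, Gavish and Montanari [8]. Our analysis of the iteration draws on diagram expansions [1, 2, 11] and on the relation between Chebyshev polynomials and non-backtracking walks [17].

Since (1.1) is not strongly convex, an approximate solution need not be close to an exact one. Section 4 supplies this step. Its idea is that observations with small Lagrange multipliers can be deleted at little cost, and can therefore serve as a validation sample for all nearly optimal points at once. Section 5 derives the statistical results, and Sect. 6 contains concluding remarks.

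We use the following notation. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, $\circ$ is the Hadamard product, and $1_\Omega$ is the indicator matrix of $\Omega$. We write $e=(i,j)$ and use the normalized quantities

$$
\langle X,Z\rangle:=n^{-2}\sum_eX_eZ_e,\qquad |X|_1:=n^{-2}\sum_e|X_e|,\qquad |X|_2:=n^{-1}\|X\|_F,
$$

$$
|X|_*:=n^{-3/2}\|X\|_*,\qquad |X|_{\rm op}:=n^{-1/2}\|X\|,\qquad
|X|_\gamma:=n^{-1/2}\min_{X=AB^\top}\max_i\|A_i\|\max_j\|B_j\|.
$$

Here $A_i,B_j$ are rows, so $|\cdot|_\gamma$ is a multiple of the max-norm. Note that $\langle X,Z\rangle\le|X|_*|Z|_{\rm op}$ and $|X|_*\le|X|_2$.

For an odd function $f$, let $f[X]$ be obtained from $X$ by replacing each singular value $s$ with $\sqrt n f(s/\sqrt n)$. If $f$ is $L$-Lipschitz, so is $X\mapsto f[X]$ in the norm $|\cdot|_2$. This is the standard Frobenius norm inequality for functions of symmetric matrices, applied to the symmetric dilation of $X$.

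A *Bernoulli set of density* $\rho$ is a random set as in (A1). We write "plim" for a limit in probability, and "w.h.p." for "with probability tending to one". If $N$ has independent, centered, uniformly bounded entries, then $|N|_{\rm op}\le C$ w.h.p. and $\mathbb E|N|_{\rm op}^2\le C$ [18, Theorem 4.4.5].

## 2 Random matrices indexed by diagrams

In this section every index $e$ carries a *label* $\xi_e$. The labels are i.i.d. random vectors with a fixed law and finite moments. A *weight* is a function $\varphi$ such that $\varphi(\xi_e)$ has mean zero and finite moments of all orders.

A *diagram* $\alpha$ is a finite simple bipartite graph, with row vertices and column vertices, two distinct *roots*, and a weight on each edge. Suppose that it has $m$ non-root vertices. For distinct $i,j$ in the disjoint union of the $n$ rows and $n$ columns, define

$$
D_\alpha(i,j):=n^{-m/2}\sum_{\iota}\ \prod_{\text{edges }x}\varphi_x(\xi_{\iota(x)}). \tag{2.1}
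$$

The sum is over injective maps $\iota$ which send row vertices to rows, column vertices to columns, and the roots to $i,j$. If one root is of each kind, we regard $D_\alpha$ as an $n\times n$ matrix.

**Definition 1** Blocks and chains are defined recursively.

- A single edge between the roots is a *block*.
- A *chain of length* $k\ge1$ consists of $k$ blocks in series. Consecutive blocks are glued at one root, called a *junction*. The two free ends are the roots of the chain.
- A chain is *long* if its length is odd and at least three. Adding an edge between the roots of a long chain gives a *block*.

By induction, a block stays connected when any one vertex is deleted. Hence the cut vertices of a chain are its junctions. Also, the roots of a long chain are not adjacent, and its other vertices induce a connected graph.

For diagrams with one root of each kind, let $c(\alpha,\beta)$ be the sum, over isomorphisms preserving the row root and the column root, of the product of $\mathbb E[\varphi\varphi']$ over corresponding edges. An isomorphism preserves junctions and their order. Thus chains of different lengths have $c=0$, while

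$$
c(\alpha_1\cdots\alpha_k,\ \beta_1\cdots\beta_k)=\prod_{l=1}^kc(\alpha_l,\beta_l). \tag{2.2}
$$

**Lemma 1** *Let $\alpha_1,\dots,\alpha_m$ be long chains, and let $\psi(\xi)$ have finite moments. Then*

$$
n^{-2}\sum_e\psi(\xi_e)\prod_{l=1}^mD_{\alpha_l}(e)\ \longrightarrow\ \mathbb E\psi(\xi)\cdot\mathbb E\prod_{l=1}^mZ_l
$$

*in probability, where $Z$ is centered normal with covariances $c(\alpha_l,\alpha_{l'})$. For blocks $\alpha,\beta$ we have $\operatorname{plim}\langle D_\alpha,D_\beta\rangle=c(\alpha,\beta)$.*

*Proof* Consider the expectation of one summand, or of the product of two summands whose indices share no row or column. Expand by (2.1) and group terms according to coincidences among vertices. Call a vertex of the image *free* if it is not the image of a root.

In a nonzero term, each edge at a free vertex occurs at least twice. So each free vertex belongs to at least two chains. By the normalization in (2.1), every coincidence pattern contributes $O(1)$. It contributes $o(1)$ unless every non-root vertex is mapped to a free vertex shared by exactly two chains.

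In the latter case, two chains which share a free vertex share all edges at that vertex. By connectedness they coincide entirely, including their roots. The surviving patterns are therefore pairings of chains with the same roots, each pair contributing $c(\alpha_l,\alpha_{l'})$. They involve no label on a pair of roots. This is Wick's formula, and it also shows that the two summands are asymptotically uncorrelated.

The summands have bounded second moments, and only a fraction $O(1/n)$ of pairs of indices share a row or column. The first assertion follows. The second is a consequence, since the matrix of a block has entries $\varphi(\xi_e)$ or $\varphi(\xi_e)D_\alpha(e)$ with $\alpha$ a long chain. □

Let $T_0=1$, $T_1(u)=u$ and $T_{k+1}=uT_k-T_{k-1}$. These are the orthonormal polynomials of $\mu$.

**Lemma 2** *Let $G=\sum_\alpha x_\alpha D_\alpha$ be a fixed finite combination of blocks with $\operatorname{plim}|G|_2=1$. For odd $k$, put*

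$$
P_k:=\sum_{\alpha_1,\dots,\alpha_k}x_{\alpha_1}\cdots x_{\alpha_k}D_{\alpha_1\cdots\alpha_k}.
$$

*Then $\operatorname{plim}|T_k[G]-P_k|_2=0$.*

*Proof* For every $k\ge1$, use the same sum to define a $2n\times2n$ matrix with zero diagonal, allowing chains to start at a row or at a column. Divide it by $\sqrt n$ and call the result $Q_k$. Put $Q_0=I$. We first show that

$$
Q_kQ_1=Q_{k+1}+Q_{k-1}+R_k,\qquad\mathbb E\|R_k\|_F^2=O(1). \tag{2.3}
$$

Consider $n^{-1/2}\sum_lD_\alpha(i,l)D_\beta(l,j)$, where $\alpha$ is a chain of length $k$ and $\beta$ is a block. Fix a pattern of coincidences between their vertices. On each common edge write $\varphi\varphi'$ as its mean plus a weight, and expand. Delete an edge when its mean is chosen.

In one resulting term, let $I$ be the set of isolated vertices other than $i,j$. These vertices are shared by $\alpha$ and $\beta$, and so are all their former neighbors. Let $S$ be the set of shared vertices outside $I$.

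An unnormalized sum with $m$ summation vertices, of which $m_0$ are isolated, has second moment $O(n^{m+m_0})$. Indeed, two summands are uncorrelated unless they use the same edges. Hence the $L^2$ norm of our normalized term is

$$
O(n^{(1-|S|)/2})\ \text{ if }i\ne j,\qquad O(n^{(2-|S|)/2})\ \text{ if }i=j. \tag{2.4}
$$

Since $\beta$ is connected, $S$ is nonempty. We identify the terms with $S=\{u\}$.

If $I$ is empty, only $l$ is shared, and we obtain the chain $\alpha\beta$. Otherwise $I$ is closed under adjacency in the connected graph $\beta-u$. Thus $I$ contains every vertex of $\beta$ except $u$, and $u=j$.

If $i\ne j$, the vertex $u$ then separates $l$ from $i$ in $\alpha$, so it is a junction. The part of $\alpha$ after $u$ coincides with $\beta$ and has no cut vertex. It is therefore the last block $\alpha_k$. These terms contribute

$$
(1+O(1/n))\,c(\alpha_k,\beta)\,D_{\alpha_1\cdots\alpha_{k-1}}(i,j).
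$$

If $i=j$, connectedness of $\alpha-i$ forces $\alpha$ and $\beta$ to coincide. Then $k=1$, and the contribution is $\sqrt n\,c(\alpha,\beta)+O(n^{-1/2})$.

Now sum over blocks, use $\sum x_\alpha x_\beta c(\alpha,\beta)=1$, and bound all other terms by (2.4). This proves (2.3).

By induction, (2.3) gives

$$
T_k(Q_1)-Q_k=\sum_{l=1}^{k-1}R_l\,T_{k-1-l}(Q_1).
$$

The Frobenius norm of the right hand side is $O_p(1)(1+\|Q_1\|)^{k-2}$. Since $\|Q_k\|_F=O_p(\sqrt n)$ and $T_k$ is monic of degree $k$, it follows that $\|Q_1\|=O_p(n^{1/(2k)})$. This holds for every $k$. Substituting back gives $\|T_k(Q_1)-Q_k\|_F=o_p(\sqrt n)$ for each fixed $k$, as required. □

**Definition 2** A sequence of random matrices $G$ is of *block type* if, for every $\varepsilon>0$, there is a fixed finite combination $G'$ of block matrices with $|G-G'|_2\le\varepsilon$ w.h.p. *Chain type* is defined in the same way, using long chains.

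Write $\partial f(u,u'):=(f(u)-f(u'))/(u-u')$ and $f_k:=\int fT_k\,d\mu$.

**Proposition 1**

*(i) If $H^1,\dots,H^m$ are of chain type, the empirical law of $(\xi_e,H^1_e,\dots,H^m_e)$ converges in probability, in the quadratic Wasserstein distance, to the product of the law of $\xi$ and a centered normal law.*

*(ii) If $H$ is of chain type and $\varphi,\psi$ are weights with $\psi$ bounded, then the matrix with entries $\varphi(\xi_e)+\psi(\xi_e)H_e$ is of block type. Scalar products of sequences of block type converge in probability to constants.*

*(iii) Let $G,G'$ be of block type with $\operatorname{plim}|G|_2=\operatorname{plim}|G'|_2=1$, and let $f$ be odd and Lipschitz. Then $\operatorname{plim}|f[G]|_2^2=\int f^2d\mu$ and $\operatorname{plim}|f[G]|_*=\int|f|\,d\mu$. If $f_1=0$, then $f[G]$ is of chain type and*

$$
\operatorname{plim}|f[G]-f[G']|_2^2\le\iint(\partial f)^2d\mu\,d\mu\ \cdot\ \operatorname{plim}|G-G'|_2^2. \tag{2.5}
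$$

*Proof* All operations involved are Lipschitz in $|\cdot|_2$, so it suffices to consider finite combinations. Assertion (ii) follows from Definition 1 and Lemma 1. Assertion (i) follows from Lemma 1, since normal laws are determined by their moments.

By Lemmas 1 and 2, $\langle G,T_k[G]\rangle$ tends to $1$ for $k=1$, and to $0$ for odd $k\ge3$. Thus all moments of the symmetrized singular value distribution of $G/\sqrt n$ converge to those of $\mu$. This gives the two limits in (iii). It also shows that $f[G]$ is approximated in $|\cdot|_2$ by the partial sums of $\sum_kf_kT_k[G]$. If $f_1=0$, Lemma 2 shows that $f[G]$ is of chain type.

Put $z:=\operatorname{plim}\langle G,G'\rangle\in[-1,1]$. By (2.2), the left side of (2.5) equals

$$
2\sum_kf_k^2(1-z^k)\le2(1-z)\sum_kkf_k^2.
$$

Finally, $\partial T_k(u,u')=\sum_{i+j=k-1}T_i(u)T_j(u')$. Approximating $f$ uniformly on $[-2,2]$ by polynomials with bounded derivatives, we obtain

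$$
\iint\partial f(u,u')\,T_i(u)T_j(u')\,d\mu\,d\mu=f_{i+j+1}. \tag{2.6}
$$

Bessel's inequality gives $\sum_kkf_k^2\le\iint(\partial f)^2d\mu\,d\mu$. □

## 3 Approximate primal and dual solutions

We first study completion of pure noise, with optimal value

$$
\vartheta_n:=\min\{|X|_*:\ 1_\Omega\circ(X-W)=0\}. \tag{3.1}
$$

We also need a random linear perturbation of the objective. Let $\Gamma$ have i.i.d. bounded centered entries of variance $\kappa\le1$, and let $G^0$ have i.i.d. standard normal entries. Assume that $\Omega,W,\Gamma,G^0$ are independent. Their entries, together with the indicators of any other Bernoulli sets in use, form the labels of Sect. 2.

Put

$$
h(u):=\frac{\eta(u)-\rho u}{1-\rho},\qquad
\tau^2:=\frac{(1+\rho\kappa)(1-\rho)}{\rho-b},\qquad
N:=\mathbf 1\mathbf 1^\top-\rho^{-1}1_\Omega,
$$

and define, for $t\ge0$,

$$
G^{t+1}:=\tau^{-1}(\rho^{-1}1_\Omega\circ W+\Gamma)+N\circ h[G^t],\qquad H^t:=\tau h[G^t]. \tag{3.2}
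$$

The associated matrix of multipliers is

$$
\Lambda^t:=\rho^{-1}1_\Omega\circ(W-H^t). \tag{3.3}
$$

**Proposition 2** *Assume (A1) and (A2). There are constants $C$ and $\lambda<1$, uniform for $\rho$ in a compact subinterval of $(0,1)$, such that the following hold for every fixed $t$.*

*(i) $H^t$ is of chain type, with limiting variance $(1+\rho\kappa)v(\rho)$. Also $\operatorname{plim}\langle\Lambda^t,W\rangle=1$ and $\operatorname{plim}|\Lambda^t|_2\le C$.*

*(ii) The matrix $R^t:=H^{t+1}-H^t$ satisfies $\operatorname{plim}|R^t|_2\le C\lambda^t$ and*

$$
|\Lambda^t+\Gamma-R^t|_{\rm op}\le\sqrt{1+\rho\kappa}\,/\,a(\rho). \tag{3.4}
$$

*(iii) $\vartheta_n\le a(\rho)+o_p(1)$.*

*(iv) Let $\tilde\Omega$ be the union of $\Omega$ and an independent Bernoulli set of density $\delta$, with the density of $\tilde\Omega$ in the same interval. Let $H^t$ be generated from $(\Omega,0)$ and $\tilde H^t$ from $(\tilde\Omega,\Gamma)$, with the same $W$ and $G^0$. If $\kappa\le\delta$, then*

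$$
\operatorname{plim}|H^t-\tilde H^t|_2\le C(\sqrt\delta+\lambda^t).
$$

*Proof* By (1.2), $h_1=0$ and $\int h^2d\mu=(b-\rho^2)/(1-\rho)^2$. Also $\mathbb EN_e^2=(1-\rho)/\rho$. Suppose that $G^t$ is of block type with limiting norm one, as $G^0$ is. By Proposition 1, $H^t$ is of chain type, $G^{t+1}$ is of block type, and

$$
\operatorname{plim}|G^{t+1}|_2^2=\frac{\rho-b}{\rho(1-\rho)}+\frac{b-\rho^2}{\rho(1-\rho)}=1.
$$

Assertion (i) follows by induction and Proposition 1(i).

The divided difference $J:=\partial\eta$ takes values in $[0,1]$ and has mean $\rho$ by (2.6). It lies strictly between $0$ and $1$ when $u>\theta>|u'|$. Consequently

$$
\lambda(\rho)^2:=\frac{1-\rho}{\rho}\iint(\partial h)^2d\mu\,d\mu
=\frac{\iint J^2d\mu\,d\mu-\rho^2}{\rho(1-\rho)}<1. \tag{3.5}
$$

Let $\lambda$ be the maximum of this continuous function $\lambda(\rho)$ over the interval. Proposition 1(i) and (2.5) show that one step of (3.2) contracts limiting distances by the factor $\lambda$. This proves the bound on $R^t$.

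Next,

$$
\Lambda^t+\Gamma-R^t=\tau(G^{t+1}-h[G^{t+1}])=\frac{\tau}{1-\rho}(G^{t+1}-\eta[G^{t+1}]).
$$

Since $|u-\eta(u)|\le\theta$, we obtain (3.4).

For (iii), take $\Gamma=0$ and $X:=\tau\eta[G^{t+1}]$. Then

$$
\operatorname{plim}|X|_*=\tau(\rho-b)/\theta=a(\rho),\qquad 1_\Omega\circ(X-W)=(1-\rho)1_\Omega\circ R^t.
$$

Subtracting the last matrix from $X$ makes it feasible and increases $|X|_*$ by at most $|R^t|_2$. Now let $t\to\infty$.

For (iv), the constant terms in the two recursions, and the two matrices $N$, differ by $O(\sqrt\delta)$ in limiting norm. The two values of $\tau$ differ by $O(\delta)$, as do the two functions $h$ in $L^2(\mu)$. Hence $d_t:=\operatorname{plim}|G^t-\tilde G^t|_2$ satisfies $d_{t+1}\le\lambda d_t+C\sqrt\delta$, by Proposition 1. The assertion follows. □

## 4 Perturbation analysis of the completion problem

Consider the set of nearly feasible and nearly optimal points of (3.1),

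$$
\mathcal X_\varepsilon:=\{X:\ |1_\Omega\circ(X-W)|_2\le\varepsilon,\ \ |X|_*\le a(\rho)+\varepsilon\},\qquad0<\varepsilon\le1.
$$

We will show that all its elements nearly agree at most entries. We need two lemmas.

**Lemma 3** *Let $|X|_*\le2$ and $K\ge1$. By setting at most $2n/K$ rows and $2n/K$ columns to zero, one can obtain a matrix $X^\circ$ with $|X^\circ|_\gamma\le K$ and $|X^\circ|_*\le|X|_*$. Under (A2), for $K=C\varepsilon^{-4}$ with a suitable constant $C$, w.h.p. every $X\in\mathcal X_\varepsilon$ satisfies*

$$
|1_\Omega\circ(X^\circ-W)|_2\le2\varepsilon.
$$

*Proof* Write $X=AB^\top$ with $\|A\|_F^2=\|B\|_F^2=\|X\|_*$. Set to zero the rows of $A$ and $B$ whose squared norm exceeds $K\sqrt n$. This affects at most a fraction $4/K$ of the entries. By the Cauchy–Schwarz inequality, the restriction of $W$ to those entries has $|\cdot|_2$ norm at most $(4K^{-1}n^{-2}\sum_eW_e^4)^{1/4}$. □

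The next lemma controls the residual $R^t$ in (3.4) without a bound on $|X|_2$. Grothendieck's inequality is used in a similar way in [10].

**Lemma 4** *Let $\Omega'$ be a Bernoulli set of density $\varepsilon$, independent of a random matrix $R$. With probability at least $1-\exp(-n/2)$, all matrices $X$ satisfy*

$$
|\langle R,X\rangle|\le\varepsilon^{-1}|R|_2\big(2|X|_\gamma+|1_{\Omega'}\circ X|_2\big).
$$

*Proof* Condition on $R$ and put $S:=R-\varepsilon^{-1}1_{\Omega'}\circ R$. For sign vectors $x,y$, Hoeffding's inequality gives

$$
\mathbb P\{x^\top Sy>\sqrt n\|R\|_F/\varepsilon\}\le\exp(-2n).
$$

Take a union bound over the $4^n$ pairs. Grothendieck's inequality, whose constant is less than two, then gives $|\langle S,X\rangle|\le2\varepsilon^{-1}|R|_2|X|_\gamma$. Bound $\langle R-S,X\rangle$ by the Cauchy–Schwarz inequality. □

**Theorem 1** *Assume (A1) and (A2). Then $\operatorname{plim}\vartheta_n=a(\rho)$. Moreover, for every $\zeta>0$ there are $\varepsilon>0$ and random matrices $H$, defined on an enlarged probability space, such that for all large $n$ the following hold with probability at least $1-\zeta$.*

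*(i) The empirical distribution function of $(H_e)_{e\notin\Omega}$ is uniformly within $\zeta$ of the distribution function of $\mathcal N(0,v(\rho))$.*

*(ii) Every $X\in\mathcal X_\varepsilon$ satisfies $|X_e-H_e|\le\zeta$ for all but $\zeta n^2$ indices $e\notin\Omega$.*

*Proof* Throughout, $K=C\varepsilon^{-4}$ is as in Lemma 3. Constants $C$ depend only on $\rho$ and the noise law. All parameters are fixed before $n\to\infty$.

*Step 1: the optimal value.* Write $\Omega=\Omega_0\cup\Omega_2$, with independent Bernoulli sets of densities $\rho_0$ and $\varepsilon$. Run (3.2) on $\Omega_0$ with $\Gamma=0$. By Proposition 2(iii), a minimizer $X$ of (3.1) belongs to $\mathcal X_\varepsilon$ w.h.p. Since $R^t$ is independent of $\Omega_2$, Proposition 2 and Lemmas 3 and 4 give, w.h.p.,

$$
1-C\varepsilon\le\langle\Lambda^t,X^\circ\rangle\le\vartheta_n/a(\rho_0)+CK\varepsilon^{-1}\lambda^t.
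$$

Let $t\to\infty$ and then $\varepsilon\downarrow0$. This proves $\operatorname{plim}\vartheta_n=a(\rho)$.

*Step 2: a validation sample inside the data.* Take a small $s>0$. We will choose $\delta\le s$ sufficiently small in terms of $s$, put $\varepsilon:=\delta s^2$, and then choose $t$ sufficiently large. Write

$$
\Omega=\Omega_0\cup\Omega_1\cup\Omega_2,
$$

with independent Bernoulli sets of densities $\rho_0,\delta,\varepsilon$. Let $H$ be the matrix $H^t$ generated from $\Omega_0$ with $\Gamma=0$. Define

$$
B:=\{e\in\Omega_1\setminus(\Omega_0\cup\Omega_2):\ |W_e-H_e|\le s\},\qquad A:=\Omega\setminus B.
$$

Let $\mathcal F$ be generated by $G^0,\Omega_0,\Omega_2,A$ and $(W_e)_{e\in A}$. The matrix $H$ depends only on $G^0$, $\Omega_0$ and $(W_e)_{e\in\Omega_0}$. Put

$$
p_e:=\int_{H_e-s}^{H_e+s}g(u)\,du.
$$

Condition first on $G^0,\Omega_0,\Omega_2$ and the noise on $\Omega_0\cup\Omega_2$. Each remaining index falls independently in $B$, in $A$, or outside $\Omega$, with probabilities $\delta p_e$, $\delta(1-p_e)$ and $1-\delta$. Therefore, given $\mathcal F$, the indices outside $A$ belong to $B$ independently, with probabilities

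$$
q_e=\frac{\delta p_e}{1-\delta+\delta p_e},\qquad\delta p_e\le q_e\le q:=4\delta s\sup g. \tag{4.1}
$$

Define the compact $\mathcal F$-measurable sets

$$
\mathcal K_0:=\{X:\ |X|_*\le a(\rho)+\varepsilon,\ |X|_\gamma\le K,\ |1_A\circ(X-W)|_2\le2\varepsilon\},\qquad
\mathcal K:=\mathcal K_0\cup\{H\}.
$$

W.h.p., $X^\circ\in\mathcal K_0$ for all $X\in\mathcal X_\varepsilon$. We will use the bound

$$
\mathbb E\sup_{X\in\mathcal K}|X|_1\le C+o(1). \tag{4.2}
$$

To see this, let $\chi$ be an independent matrix of random signs. Symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12] give

$$
\mathbb E\sup_{|X|_*\le2}n^{-2}\sum_e(\rho_0-1_{\Omega_0}(e))|X_e|\le C\,\mathbb E|\chi\circ1_{\Omega_0}|_{\rm op}\le C.
$$

On $\mathcal K_0$ we have $|1_{\Omega_0}\circ X|_1\le|W|_2+2\varepsilon$, since $\Omega_0\subset A$. Finally, $|h(u)|\le C|u|$ implies that $\mathbb E|H|_2^2$ is bounded in $n$. Hence $\mathbb E|H|_2\to\sqrt{v(\rho_0)}$, and (4.2) follows.

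*Step 3: the complexity of $\mathcal K$.* Let $\Gamma$ be independent of everything above. Its entries equal $\sqrt s$ and $-\sqrt s$ with probability $q/2$ each, and zero otherwise. Then $\kappa=sq\le C\varepsilon\le\delta$ for small $s$. We claim that

$$
\mathbb E\sup_{X\in\mathcal K}\langle\Gamma,X\rangle\le C\delta s^2+o(1). \tag{4.3}
$$

Run (3.2) on $\Omega_0\cup\Omega_1$ with the perturbation $\Gamma$. Denote the matrices at time $t$ by $\tilde H,\Lambda,R$. Let $R'$ be the restriction of $\Lambda$ to

$$
\{e\in\Omega_1\setminus\Omega_0:\ |W_e-H_e|\le s,\ |H_e-\tilde H_e|>s\}.
$$

Both $R$ and $R'$ are independent of $\Omega_2$.

If $\lambda^t\le\sqrt\delta$, Propositions 1(i) and 2(iv) show that the entries of $H-\tilde H$ have a limiting centered normal law with variance at most $C\delta$. On the support of $R'$ we have $|W_e-\tilde H_e|\le2|H_e-\tilde H_e|$. Thus, w.h.p.,

$$
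|R'|_2\le C\exp(-s^2/(C\delta)).
$$

For fixed $s$, the ratio $K/\varepsilon^2$ grows polynomially in $1/\delta$. We can therefore choose $\delta$, and then $t$, so that

$$
K\varepsilon^{-1}(|R|_2+|R'|_2)\le\varepsilon\quad\text{w.h.p.} \tag{4.4}
$$

Since $\Omega_2\subset A$, Lemma 4 now gives $|\langle R,X\rangle|+|\langle R',X\rangle|\le C\varepsilon$ for all $X\in\mathcal K_0$, w.h.p.

The density of $\Omega_0\cup\Omega_1$ is within $\varepsilon$ of $\rho$. By (3.4), w.h.p. all $X\in\mathcal K_0$ satisfy

$$
\langle\Lambda+\Gamma,X\rangle\le1+C\varepsilon. \tag{4.5}
$$

On the other hand,

$$
\langle\Lambda,X\rangle=\langle\Lambda,W\rangle+\langle R',X-W\rangle+\langle\Lambda-R',X-W\rangle.
$$

The first term tends to one, and the second is $O(\varepsilon)$. The matrix $\Lambda-R'$ is supported on $A\cup B$. The contribution of $A$ to the third term is at most $2\varepsilon|\Lambda|_2$ in absolute value. On $B$, the entries of $\Lambda-R'$ are at most $Cs$ in absolute value, by (3.3). Comparing with (4.5), we obtain, w.h.p.,

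$$
\langle\Gamma,X\rangle\le C\varepsilon+Cs\,n^{-2}\sum_{e\in B}|X_e-W_e|\qquad\text{for all }X\in\mathcal K_0. \tag{4.6}
$$

Choose a maximizer $X^*$ of $\langle\Gamma,\cdot\rangle$ over $\mathcal K$, measurable with respect to $\mathcal F$ and $\Gamma$. Given $\mathcal F$, it is independent of $B$. Since $|W_e|\le|H_e|+s$ on $B$, (4.1) and (4.2) give

$$
\mathbb E\,n^{-2}\sum_{e\in B}|X^*_e-W_e|\le q\,\mathbb E(|X^*|_1+|H|_1+s)\le Cq+o(1).
$$

The case $X^*=H$ contributes $o(1)$ to (4.3), because $\mathbb E\langle\Gamma,H\rangle^2=O(n^{-2})$. So does the exceptional event in (4.6), because $|\langle\Gamma,X\rangle|\le2|\Gamma|_{\rm op}$ on $\mathcal K_0$ and $\mathbb E|\Gamma|_{\rm op}^2\le C$. This proves (4.3).

*Step 4: validation.* Put

$$
\Delta:=\sup_{X\in\mathcal K}n^{-2}\sum_{e\notin A}(q_e-1_B(e))|X_e-H_e|.
$$

We have $\Delta\ge0$, since $H\in\mathcal K$. Apply symmetrization and one-sided contraction, conditionally on $\mathcal F$. They give the first inequality in

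$$
\mathbb E\Delta\le2\,\mathbb E\sup_{X\in\mathcal K}\langle\chi\circ1_B,X\rangle
\le\frac2{\sqrt s}\,\mathbb E\sup_{X\in\mathcal K}\langle\Gamma,X\rangle
\le C\delta s^{3/2}+o(1). \tag{4.7}
$$

For the second inequality, use $q_e\le q$ to enlarge $B$, conditionally on $\mathcal F$, to a Bernoulli set of density $q$. Put independent signs on the added indices and apply Jensen's inequality.

W.h.p., every $X\in\mathcal X_\varepsilon$ satisfies $|1_B\circ(X^\circ-W)|_1\le2\varepsilon$. Since $|W_e-H_e|\le s$ on $B$, it follows from (4.1) that

$$
\sup_{X\in\mathcal X_\varepsilon}n^{-2}\sum_{e\notin\Omega}\frac{p_e}{s}|X^\circ_e-H_e|
\le\frac{\Delta+2\varepsilon+s|B|/n^2}{\delta s}\quad\text{w.h.p.} \tag{4.8}
$$

By (4.7), the right hand side has expectation at most $C\sqrt s+o(1)$.

By Propositions 1(i) and 2(i), the empirical law of $(H_e)_{e\notin\Omega}$ converges to $\mathcal N(0,v(\rho_0))$. Since $\rho-\rho_0\le2s$, assertion (i) holds for small $s$.

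For (ii), choose $L$, depending only on $\zeta$ and $\rho$, so that w.h.p. at most $\zeta n^2/3$ indices have $|H_e|>L$. At the other indices,

$$
p_e/s\ge2\min_{|u|\le L+1}g(u)>0.
$$

By (4.8) and Markov's inequality, for small $s$ the following holds with probability at least $1-\zeta/2$: for every $X\in\mathcal X_\varepsilon$, at most $\zeta n^2/3$ of these indices outside $\Omega$ have $|X^\circ_e-H_e|>\zeta$. Finally, $X$ and $X^\circ$ differ in at most $4n^2/K\le\zeta n^2/3$ entries. □

## 5 Statistical inference

We return to problem (1.1). For a matrix $X$ with singular values $s_1(X)\ge\dots\ge s_n(X)$, put

$$
S_k(X):=\sum_{i>k}s_i(X)=\min_{\operatorname{rank}(L)\le k}\|X-L\|_*.
$$

We estimate the noise level by

$$
\hat\sigma:=\frac{S_k(\hat X)}{a(\rho)\,n^{3/2}},\qquad k:=\lceil n^{1/4}\rceil. \tag{5.1}
$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 2** *Assume (A1)–(A3). Then the following limits hold in probability as $n\to\infty$, uniformly over the optimal solutions $\hat X$ of (1.1).*

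*(i) The errors at the unobserved entries are asymptotically normal:*

$$
\sup_{u\in\mathbb R}\left|\frac{\#\{e\notin\Omega:\ \hat X_e-M_e\le u\,\sigma\sqrt{v(\rho)}\}}{n^2-|\Omega|}-\Phi(u)\right|\to0.
$$

*(ii) The optimal value satisfies*

$$
\frac{\|\hat X\|_*-\|M\|_*}{\sigma n^{3/2}}\to a(\rho).
$$

*(iii) We have $\hat\sigma/\sigma\to1$. For each $\alpha\in(0,1)$, the proportion of indices $e\notin\Omega$ for which the interval*

$$
\hat X_e\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma\sqrt{v(\rho)} \tag{5.2}
$$

*contains $M_e$ tends to $1-\alpha$.*

*(iv) For each $\zeta>0$, the largest proportion of entries at which two optimal solutions differ by more than $\zeta\sigma$ tends to zero.*

*Proof* By homogeneity assume $\sigma=1$. Put $E:=\hat X-M$, so that $1_\Omega\circ E=1_\Omega\circ W$. We will show that, after removal of $o(n)$ rows and columns, $E$ belongs to every fixed $\mathcal X_\varepsilon$. All estimates below hold w.h.p., uniformly in $\hat X$. We abbreviate $a=a(\rho)$.

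Let $r:=\operatorname{rank}(M_0)\le\nu$, and let $\mathcal T:=\{UA^\top+BV^\top\}$ be the tangent space at $M_0$. If $M_0=0$, take $\mathcal T=\{0\}$, $UV^\top=0$ and $\nu=1$. Decompose $E=E_{\mathcal T}+E_\perp$ orthogonally.

By [4, Theorem 4.1], if $\nu\log n=o(n)$, then w.h.p.

$$
\|1_\Omega\circ Z\|_F^2\ge\tfrac\rho2\|Z\|_F^2\quad\text{for all }Z\in\mathcal T.
$$

Hence

$$
\|E_{\mathcal T}\|_F\le C(n+\|E_\perp\|_*),\qquad\|E\|_*\le C\sqrt\nu\,(n+\|E_\perp\|_*). \tag{5.3}
$$

Adding a solution of (3.1) to $M$ gives a feasible point of (1.1). By Theorem 1,

$$
\|\hat X\|_*\le\|M\|_*+(a+o_p(1))n^{3/2}. \tag{5.4}
$$

The subgradient inequality at $M_0$, together with (A3), gives

$$
\|\hat X\|_*\ge\|M\|_*+\operatorname{tr}(VU^\top E)+\|E_\perp\|_*-o(n^{3/2}). \tag{5.5}
$$

With $N$ as in Sect. 3, every matrix $Z$ satisfies

$$
Z=\rho^{-1}1_\Omega\circ Z+N\circ Z,\qquad\|N\circ Z\|\le\|N\|\sqrt n\,|Z|_\gamma\le Cn|Z|_\gamma. \tag{5.6}
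$$

Indeed, for $Z=AB^\top$, expand $x^\top(N\circ Z)y$ over the columns of $A$ and $B$ and apply the Cauchy–Schwarz inequality.

Since $|UV^\top|_\gamma\le\nu n^{-3/2}$, it follows from (5.3) and (5.6) that

$$
|\operatorname{tr}(VU^\top E)|\le C\sqrt\nu\,n+C\nu n^{-1/2}\|E\|_*=o(n^{3/2}+\|E_\perp\|_*). \tag{5.7}
$$

Combining (5.3)–(5.7), we obtain

$$
\|E_\perp\|_*\le(a+o_p(1))n^{3/2},\qquad\|E_{\mathcal T}\|_F\le Cn^{3/2}. \tag{5.8}
$$

Write $E_{\mathcal T}=UA^\top+BV^\top$ with $\|A\|_F,\|B\|_F\le Cn^{3/2}$, and put $K:=\log n$. Set to zero the rows and columns of $E$ selected by Lemma 3 for $E_\perp$. Also set to zero the columns $j$ with $\|A_j\|^2>Kn^2$ and the rows $i$ with $\|B_i\|^2>Kn^2$. Call the result $E^\circ$. Only $O(n/K)$ rows and columns are affected, and

$$
|E^\circ|_\gamma\le K+2\sqrt{\nu K},\qquad|1_\Omega\circ(E^\circ-W)|_2\le CK^{-1/4}.
$$

By (5.6), $\|E^\circ\|\le CK\sqrt\nu\,n$. Thus

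$$
k\|E^\circ\|=o(n^{3/2}). \tag{5.9}
$$

Matrices in $\mathcal T$ have rank at most $2r\le k$, and setting rows or columns to zero does not increase singular values. Therefore

$$
\|E^\circ\|_*\le k\|E^\circ\|+S_k(E)\le o(n^{3/2})+\|E_\perp\|_*.
$$

By (5.8), $E^\circ\in\mathcal X_\varepsilon$ w.h.p. for every fixed $\varepsilon>0$. Assertions (i) and (iv) now follow from Theorem 1, since $E$ and $E^\circ$ differ in $o(n^2)$ entries.

The matrix $E^\circ$ can be made feasible for (3.1) at cost $o(1)$ in $|\cdot|_*$. Hence $|E^\circ|_*\ge a-o_p(1)$. By (5.9),

$$
S_k(\hat X)\ge S_{2k}(E)-\|M_1\|_*\ge S_{2k}(E^\circ)-\|M_1\|_*\ge(a-o_p(1))n^{3/2}.
$$

Conversely, $M_0+E_{\mathcal T}\in\mathcal T$ gives $S_k(\hat X)\le\|E_\perp\|_*+\|M_1\|_*$. Together with (5.8), these bounds show that both $S_k(\hat X)$ and $\|E_\perp\|_*$ equal $(a+o_p(1))n^{3/2}$. The first fact and (i) give (iii). The second, with (5.4), (5.5) and (5.7), gives (ii). □

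*Remark 1* As $\rho\downarrow0$, put $\theta=2-d$. Near either endpoint, the density of $\mu$ is asymptotic to $\pi^{-1}\sqrt{2-|u|}$. Integration gives

$$
\rho\sim\frac{16}{15\pi}d^{5/2},\qquad b\sim\frac{32}{105\pi}d^{7/2}.
$$

Consequently

$$
v(\rho)\sim\frac27\Big(\frac{15\pi\rho}{16}\Big)^{2/5},\qquad a(\rho)\sim\frac{\sqrt\rho}{2}. \tag{5.10}
$$

As $\rho\uparrow1$ with $\kappa=0$, we have $\tau\to1$ and $h(u)\to u-\frac{3\pi}8\operatorname{sign}(u)$ in $L^2(\mu)$. Hence $v(\rho)\to9\pi^2/64-1\approx0.388$. Thus the limiting error of exact fitting is smaller at very low sampling rates than at very high ones. In these statements $n\to\infty$ is taken first.

*Remark 2* The exceptional entries in Theorem 1(ii) cannot be eliminated. Changing one unobserved entry by $n^{5/4}$ preserves feasibility and changes $|X|_*$ by $o(1)$, although the change is unbounded in $|\cdot|_2$. Near optimality alone therefore cannot give convergence of the mean squared error, and Theorem 2 does not assert it.

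## 6 Conclusion

For square matrices sampled at a fixed rate, under (A1)–(A3), the degenerate SDP problem (1.1) has a normal limit theory. The limiting variance depends only on the sampling rate and the noise variance. The regularity conditions of the fixed-dimensional theory are replaced by the strict inequality (3.5), which holds at every sampling rate, and by the stability result of Theorem 1.

The coverage of the intervals (5.2) is an average over unobserved entries, and is not proved for each prescribed entry. Their width is of order $\sigma$. When the rank is small, the penalized and debiased estimators of [6] give much shorter intervals. Our results describe the accuracy of the unmodified SDP itself.

We have not treated sampling rates which tend to zero with $n$, convergence of the mean squared error, or the exact rank of the optimal solution.
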